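# A Counting Proof of Universality for the Plain and Preadapted Switch Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilberg's conjecture predicts a power law for the mutual information between neighboring blocks of text. To bound its exponent, Dębowski constructed the plain and the preadapted switch distributions and proved them strongly and weakly universal. His proof goes through the convergence of estimated transition probabilities, and it obtains weak universality from an outside theorem. We give a proof that needs neither step. A short count shows that, on every string, a switch distribution dominates every Markov chain of a given order up to a polynomial factor. Taking expectations then gives weak universality, and the ergodic theorem gives strong universality, for both distributions at once. The same inequality shows that, for Markov sources, the mutual information estimated with these distributions grows at most logarithmically.

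## 1 Introduction

According to Hilberg's conjecture [1], the information shared by two consecutive blocks of $n$ letters in a natural language text is of order $n^\beta$ for some $\beta\in(0,1)$. The exponent can be bounded from above by compressing the text with a universal code. For this purpose Dębowski [2] introduced two versions of the switch distribution of van Erven, Grünwald, and de Rooij [3]. The plain version learns from the compressed text alone, and the preadapted version starts from the statistics of a training corpus. The main theorem of [2], stated there as Theorems 1 and 3, is that both are universal. Our aim is to prove it more simply.

We keep the notation of [2]. Let $(X_i)_{i\in\mathbb Z}$ be a process over the alphabet $A=\{1,\dots,D\}$ with a stationary distribution $Q$, ergodic or not. We write $x_l^n=x_l\dots x_n$ for blocks, and $H^P(X_1^n)=-\log P(X_1^n)$ for the code length under a distribution $P$. The entropy rate has the two standard expressions
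$$
h_Q=\lim_{n\to\infty}\frac1n\,\mathbf E_Q H^Q(X_1^n)=\inf_{k\ge1}h_k,
\qquad h_k=\mathbf E_Q\left[-\log Q(X_{k+1}|X_1^k)\right]. \tag{1}
$$
*Weak universality* of $P$ means that
$$
\lim_{n\to\infty}\frac1n\,\mathbf E_Q H^P(X_1^n)=h_Q\quad\text{for all stationary }Q. \tag{2}
$$
*Strong universality* of $P$ means that
$$
\limsup_{n\to\infty}\frac1n H^P(X_1^n)\le h_Q\quad Q\text{-almost surely, for all stationary ergodic }Q. \tag{3}
$$

The only earlier proof of (2) and (3) for these distributions that we know is the one in [2]. It has five steps:

1. The switch distribution is shown to dominate each adaptive Markov model, and also the uniform distribution.
2. The ergodic theorem, applied to substring counts, gives the convergence of the adaptive transition probabilities.
3. This convergence is transferred to averages of their logarithms.
4. A further application of the ergodic theorem gives (3).
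5. A result of Weissman [4] is quoted to pass from (3) to (2).

The reasoning is then repeated for the preadapted version. Step 5 is substantial, because (3) concerns ergodic sources while (2) concerns all stationary ones. The usual route combines the Fatou lemma, as in [5, Proposition 1], with the ergodic decomposition of both the measure and its entropy rate. For the related PPM distribution, the extension to nonergodic sources is omitted in [6, Theorem 6] on account of the theory it requires.

We keep only the first half of step 1 and step 4. The rest is replaced by a count, which yields
$$
P(x_1^n)\ge n^{-C}\prod_{i=k+1}^n R(x_i|x_{i-k}^{i-1}) \tag{4}
$$
for every string and every transition matrix $R$ of order $k$. Since no string is exceptional, the logarithm of (4) can be integrated against any stationary $Q$. Thus weak universality needs no ergodic theory at all. Strong universality needs one application of the Birkhoff theorem, to a single function of $k+1$ symbols for each $k$.

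Deducing universality from a comparison with Markov chains is a familiar strategy, associated with Ryabko's measure R [7]. The closest instance is [8, Theorem 1], where a mixture of normalized maximum likelihoods is compared with the true conditional probabilities of an ergodic source. For constant pseudocounts, bounds like (4) are also well known, see [9]. In universality proofs they are usually derived with the Stirling approximation and empirical entropy, see [5, 10]. Our count borrows two further ideas. The first is to charge separately for the first occurrence of each symbol and collect the other occurrences into a factorial, as in Hutter's analysis [11, Section 3] of PPM-type escape probabilities [12]. The second is the multinomial bound on the size of a type class [13, Chapter 11].

The bounds for constant pseudocounts do not cover the switch distributions of [2], whose pseudocounts are the changing predictions of a lower order model. Our contribution is to observe that neither these predictions nor the training corpus need to be analyzed. A crude polynomial bound on the former is used only a bounded number of times, and the latter merely shifts a factorial. The Stirling approximation and empirical entropy are not needed either.

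Section 2 contains the definitions and the whole proof. In Section 3 we apply (4) to the estimation of Hilberg's exponent.

## 2 The plain and preadapted switch distributions

Let $c(u|z)$ be the number of occurrences of a nonempty string $u$ in a string $z$, with overlaps allowed.

**Definition 1 (switch distribution [2]).** Fix a training string $y_1^j$, where $j\ge0$, and numbers $p_n=1-q_n\in(0,1)$ with $\prod_{n=0}^\infty p_n>0$. For $a\in A$ put $B(a|x_1^n,-1)=D^{-1}$. For $0\le k\le n$ and $w=x_{n-k+1}^n$ put
$$
B(a|x_1^n,k)=\frac{c(wa|y_1^jx_1^n)+B(a|x_1^n,k-1)}{\sum_{b\in A}c(wb|y_1^jx_1^n)+1}. \tag{5}
$$
Set $P(x_1,-1)=p_0D^{-1}$ and $P(x_1,0)=q_0B(x_1|x_1^0,0)$, where $x_1^0$ is empty. Set $P(x_1^n,k)=0$ unless $-1\le k<n$. For $n\ge1$ and $-1\le k\le n$ let
$$
P(x_1^{n+1},k)=\left[p_nP(x_1^n,k)+q_nP(x_1^n,k-1)\right]B(x_{n+1}|x_1^n,k). \tag{6}
$$
The *switch distribution* is $P(x_1^n)=\sum_kP(x_1^n,k)$. It is *plain* if $j=0$ and *preadapted* otherwise.

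*Remark 1:* By induction on $k$, the numbers $B(a|x_1^n,k)$ are positive and sum to one over $a$. Since $p_n+q_n=1$, recursion (6) preserves the total mass. Hence $P$ is a probability distribution on each $A^n$.

*Remark 2:* In [2] the sum in (5) is written as $c(w|y_1^jx_1^{n-1})$, which is the same number for $n\ge1$. The convention for $n=0$ affects only the initial values $P(x_1,0)$. We use only that these are positive and that the total mass is at most one.

By a *transition matrix of order $k$* we mean numbers $R(a|w)\ge0$ with $\sum_{a\in A}R(a|w)=1$ for each $w\in A^k$.

**Lemma 1.** *For each switch distribution $P$ and each $k\ge1$ there is a constant $C$ such that (4) holds for all $n>k$, all $x_1^n\in A^n$, and all transition matrices $R$ of order $k$.*

**Proof:** Write $B_i=B(x_i|x_1^{i-1},k)$. In (6), keep only the mass that enters order $k$ at position $k+1$ and stays there. This gives
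$$
P(x_1^n)\ge P(x_1^k,k-1)\,q_k\prod_{i=k+1}^{n-1}p_i\prod_{i=k+1}^nB_i\ \ge\ \delta\prod_{i=k+1}^nB_i. \tag{7}
$$
The constant $\delta>0$ does not depend on $n$ or $x_1^n$, because $\prod_i p_i>0$ and $P(x_1^k,k-1)=\prod_{i=0}^{k-1}q_iB(x_{i+1}|x_1^i,i)$ takes finitely many values, all positive.

Put $m=n+j$. Up to position $n$, no denominator in (5) exceeds $m$. Iterating (5) over the orders $0,\dots,k-1$, we get
$$
B(x_i|x_1^{i-1},k-1)\ge\varepsilon:=D^{-1}m^{-k}.
$$

Fix $w\in A^k$ and call $i\in\{k+1,\dots,n\}$ a *visit* if $x_{i-k}^{i-1}=w$. Let there be $N$ visits, of which $N_a$ have $x_i=a$. Consider the fractions (5) that define $B_i$ at these visits.

- The successive denominators are at most $j+1,\ j+2,\ \dots,\ j+N$. Indeed, each occurrence counted in a denominator either ends at an earlier visit or begins at one of the $j$ training positions. Their product is thus at most $(N+j)!\le m^jN!$.
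- At the visits with $x_i=a$, the successive numerators are at least $\varepsilon,\ 1,\ 2,\ \dots,\ N_a-1$, since each such visit adds an occurrence of $wa$. Their product is thus at least $(\varepsilon/m)N_a!$. This also holds for $N_a=0$.

The multinomial theorem gives
$$
1=\Big(\sum_aR(a|w)\Big)^N\ge\frac{N!}{\prod_aN_a!}\prod_aR(a|w)^{N_a},
$$
where $0^0=1$. With $\eta=(\varepsilon/m)^Dm^{-j}$, we therefore have
$$
\prod_{\text{visits }i}B_i\ \ge\ \eta\,\frac{\prod_aN_a!}{N!}\ \ge\ \eta\prod_{\text{visits }i}R(x_i|w). \tag{8}
$$
Multiplying (8) over all $w\in A^k$ and using (7), we obtain (4) with $\delta\eta^{D^k}$ in place of $n^{-C}$. The reciprocal of this factor is a fixed polynomial in $n\ge2$, so it is at most $n^C$ for a suitable $C$. $\square$

Both kinds of universality follow by letting $R$ be the conditional distribution of the source.

**Theorem 1 ([2, Theorems 1 and 3]).** *Every switch distribution, plain or preadapted, satisfies both (2) and (3).*

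**Proof:** Let $Q$ be stationary and $k\ge1$. Take $R(a|w)=Q(X_{k+1}=a|X_1^k=w)$, choosing any distribution $R(\cdot|w)$ if $w$ has probability zero. The variables $Z_i=-\log R(X_i|X_{i-k}^{i-1})$ are shifts of one nonnegative function with mean $h_k\le\log D$. Lemma 1 says that
$$
\frac1nH^P(X_1^n)\le\frac{C\log n}{n}+\frac1n\sum_{i=k+1}^nZ_i. \tag{9}
$$

The expectation of the right-hand side tends to $h_k$. Since $k$ is arbitrary, $\limsup_n\mathbf E_QH^P(X_1^n)/n\le h_Q$. The nonnegativity of Kullback-Leibler divergence, $\mathbf E_QH^P(X_1^n)\ge\mathbf E_QH^Q(X_1^n)$, gives the matching lower bound. This proves (2).

If $Q$ is ergodic, the Birkhoff theorem states that the averages of shifts of an integrable function tend almost surely to its mean. So the right-hand side of (9) tends almost surely to $h_k$. Taking the infimum over the countably many $k$ proves (3). $\square$

*Remark 3:* The assumption $\prod_np_n>0$ was used only in (7). If merely $\sum_{i<n}\log p_i=o(n)$, then (9) acquires an additional deterministic term $o(1)$, and Theorem 1 still holds. In particular, the choice $p_n=\exp[-(n+1)^{-\alpha}]$, made in [2] with $\alpha>1$, gives a universal distribution for every $\alpha>0$.

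## 3 Bounding codewise Hilberg exponent $\gamma$ for Markov chains

The quantity measured in [2] is the growth exponent $\gamma$ of
$$
I^P(X_1^n;X_{n+1}^{2n})=H^P(X_1^n)+H^P(X_{n+1}^{2n})-H^P(X_1^{2n}),
$$
where each of the three blocks is coded from its own beginning. An observed $\gamma>0$ is read there as evidence against a Markov source. This reading relies on $I^P$ growing only logarithmically for Markov chains. That fact is quoted in [2] for Bayesian mixtures and asserted without proof for the switch distributions. Lemma 1 supplies the required upper bound.

**Theorem 2.** *Let $Q$ be a stationary Markov chain of order $k\ge1$, let $P$ be a switch distribution, and let $C$ be as in Lemma 1. Then for all $n>k$,*
$$
\mathbf E_QI^P(X_1^n;X_{n+1}^{2n})\le2C\log n.
$$
*Moreover, $Q$-almost surely, $I^P(X_1^n;X_{n+1}^{2n})\le(2C+2)\log n$ for all sufficiently large $n$.*

**Proof:** Let $R$ be the transition matrix of $Q$, so that
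$$
Q(X_1^{2n})=Q(X_1^k)\prod_{i=k+1}^{2n}R(X_i|X_{i-k}^{i-1}).
$$
All these factors are at most one. Applying (4) to each half of $X_1^{2n}$ therefore gives $P(X_1^n)P(X_{n+1}^{2n})\ge n^{-2C}Q(X_1^{2n})$. Hence, almost surely,
$$
I^P(X_1^n;X_{n+1}^{2n})\le2C\log n+\log W_n,\qquad W_n=\frac{P(X_1^{2n})}{Q(X_1^{2n})}.
$$
Since $\mathbf E_QW_n\le1$, the Jensen inequality gives the first claim. The Markov inequality gives $Q(W_n>n^2)\le n^{-2}$, a bound known in this setting as Barron's inequality, see [5]. The second claim follows by the Borel-Cantelli lemma. $\square$

Thus, for a stationary Markov chain, $I^P$ cannot grow asymptotically like $n^\gamma$ with $\gamma>0$. The constant $C$ that we obtain grows exponentially with $k$, so the theorem does not exclude an apparent power law over a finite range of block lengths.

## References

[1] W. Hilberg, "Der bekannte Grenzwert der redundanzfreien Information in Texten — eine Fehlinterpretation der Shannonschen Experimente?" *Frequenz*, vol. 44, pp. 243–248, 1990.

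[2] Ł. Dębowski, "A preadapted universal switch distribution for testing Hilberg's conjecture," arXiv:1310.8511, 2013.

[3] T. van Erven, P. Grünwald, and S. de Rooij, "Catching up faster in Bayesian model selection and model averaging," in *Advances in Neural Information Processing Systems 20*, 2007.

[4] T. Weissman, "Not all universal source codes are pointwise universal," manuscript, 2004, as cited in [2].

[5] Ł. Dębowski, "Universal densities exist for every finite reference measure," arXiv:2209.11981, 2022.

[6] Ł. Dębowski, "Is natural language a perigraphic process? The theorem about facts and words revisited," arXiv:1706.04432, 2017.

[7] B. Ryabko, "Applications of universal source coding to statistical analysis of time series," in *Selected Topics in Information and Coding Theory*. World Scientific, 2010.

[8] Ł. Dębowski, "Bounds for algorithmic mutual information and a unifilar order estimator," arXiv:2011.12845, 2020.

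[9] Y. Han, S. Jana, and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," arXiv:2106.13947, 2021.

[10] Ł. Dębowski and T. Steifer, "Universal coding and prediction on ergodic Martin-Löf random points," arXiv:2005.03627, 2020.

[11] M. Hutter, "Sparse adaptive Dirichlet-multinomial-like processes," arXiv:1305.3671, 2013.

[12] J. G. Cleary and I. H. Witten, "Data compression using adaptive coding and partial string matching," *IEEE Trans. Comm.*, vol. 32, pp. 396–402, 1984.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
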